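# VAM-UCB: Spectral Variance Sets the Price of Diversity in Prompt Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware prompt routing assigns each of $T$ prompts to one of $G$ generative models, trading fidelity against a kernel diversity penalty of weight $\lambda$. The regret bound stated for DAK-UCB has order $(1+\lambda)\sqrt{GT\Gamma}$, where $\Gamma$ is an information gain, and it scores each model's diversity separately. We introduce *Variance-Adaptive Mixture UCB (VAM-UCB)*, which competes with the best prompt-dependent mixture on the joint score of all generated samples. If the models' conditional mean embeddings are regular, it attains the same rate against this benchmark for every kernel. For finite-rank and Gaussian kernels, its leading term improves to $(1+\lambda\omega_\star)\sqrt{GT\Gamma}$. Under the Joint-RKE score, $\omega_\star^2$ is the variance of the optimal mixture's kernel spectrum, and $\omega_\star\le \mathrm{JRKE}_\star^{-3/4}$. A lower bound matches this coefficient for every finite, non-flat spectrum. We also show that the separate-model regret, with its population diversity targets, has minimax order $G^{1/3}(\lambda T)^{2/3}$ for these kernels, which corrects the earlier bound.

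## 1 Introduction

A service with access to several generative models must decide which one to call for each prompt. When performance is an average of per-sample scores, this is a contextual bandit problem (Hu et al., 2025). Jafari & Farnia (2026) added diversity through two scores of prompt–output pairs: the inverse Joint-RKE (I-JRKE) and the Joint Kernel Distance (JKD). Their main theorem states that a phased version of their DAK-UCB algorithm has regret

$$\widetilde O\Big(\sqrt{GT\,\Gamma_T^{(s)}}+\lambda\sqrt{GT\,\Gamma_T^{(D)}}\Big),\tag{1}$$

where the two $\Gamma$ terms are information gains for fidelity and diversity.

This statement has two limitations. First, it charges each model for similarity to *its own* outputs, which does not measure the diversity of the routed samples. If $G$ models collapse onto $G$ different modes, always calling the first can have zero regret in the sense of (1). Yet its I-JRKE is $1$, whereas the uniform mixture attains $1/G$. Jafari and Farnia propose a mixture algorithm for such cases, but give no regret bound for it. Second, (1) prices diversity like a second fidelity score, however diverse the optimal output may be.

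We address both limitations. Let $p_1,p_2,\ldots$ be the eigenvalues of the kernel covariance operator of the best prompt-dependent mixture. We show that the coefficient of the diversity term is

$$\omega_\star=\Big(\sum_j p_j^3-\big(\sum_j p_j^2\big)^2\Big)^{1/2}.$$

It is small when the optimum is diverse, and zero when the optimum is balanced over its modes. Our algorithm adapts to $\omega_\star$ without knowing it. We use a stronger regularity assumption than (1) does, and show that some strengthening is necessary for this benchmark.

Our contributions are:

- A high-probability regret bound against all prompt-dependent mixtures, for I-JRKE and JKD, with $\lambda\omega_\star$ replacing $\lambda$ in the leading term (Theorem 1).
- A matching lower bound for each prescribed optimal spectrum (Theorem 2).
- The minimax rate of the separate-model regret under the original regularity assumption, showing that (1) omits a term of order $T^{2/3}$ (Theorem 3).

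## 2 Related Works

**Diversity-aware selection of generative models.** Rezaei et al. (2025) analyze Mixture-UCB for quadratic kernel scores, and Dibaei Nia & Farnia (2026) analyze a greedy alternative under structural conditions. Neither setting has prompts. The prompt-aware problem and the joint scores are due to Jafari & Farnia (2026), building on RKE (Jalali et al., 2023).

**Bandits with concave objectives.** Frank–Wolfe methods for concave functions of an average outcome appear in Agrawal & Devanur (2014) and Berthet & Perchet (2017). The closest general result is by Do et al. (2023), whose notion of regret we use. Their linear bound grows with the outcome dimension, which may be infinite here. Their regression-oracle bound, with the order-$Gd$ regression regret of $G$ separate rank-$d$ models, is $\widetilde O((1+\lambda)G\sqrt{dT})$. Our leading term is $\widetilde O((1+\lambda\omega_\star)\sqrt{GdT})$.

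**Contextual bandit techniques.** We borrow three further ideas. Freezing predictions while updating deviations appears in Desautels et al. (2014), and output-independent designs are used by Zanette et al. (2021) and Yu & Oh (2026). Our induction over epochs follows the pattern of Agarwal et al. (2014) and Simchi-Levi & Xu (2022). Weighting a regression by both variance and uncertainty follows Zhou & Gu (2022). The new ingredient is an *affine* bound on the variance of diversity labels that equals $\omega_\star^2$ at the optimum, together with an analysis that learns this bound and the optimum simultaneously.

## 3 Preliminaries

### 3.1 Notations and Definitions

Prompts $t_1,\dots,t_T$ are i.i.d. from an unknown distribution $\mathcal P$. After seeing $t_i$, the learner picks $g_i\in[G]$. It receives an output $x_i\sim P_{g_i}(\cdot|t_i)$ and a fidelity label $y_i$ with mean $s_{g_i}(t_i)$. Given $(t_i,g_i)$, this feedback is drawn afresh.

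A *mixture* is any measurable map $\alpha$ from prompts to the simplex $\Delta_G$. For scalar- or vector-valued functions $f_g$, write

$$f[\alpha]=\mathbb E_{t\sim\mathcal P}\sum_g\alpha_g(t)f_g(t).$$

Regression uses a normalized prompt kernel $k$ with feature map $\phi$. With $K$ its Gram matrix on the $T$ prompts, define

$$\Gamma(\rho)=1+\tfrac12\log\det(I+\rho^{-1}K),\qquad \Gamma=\Gamma(1).$$

Thus $\Gamma-1$ is at most the usual maximum information gain.

Given points $t_j$, labels $f_j$ and noise levels $v_j>0$, put $V=I+\sum_j\phi(t_j)\phi(t_j)^\top/v_j$. Kernel ridge regression (KRR) predicts $\sum_jw_j(t)f_j$, where $w_j(t)=\phi(t)^\top V^{-1}\phi(t_j)/v_j$. Its *deviation* at $t$ is $(\phi(t)^\top V^{-1}\phi(t))^{1/2}\in(0,1]$.

### 3.2 Joint Kernel Scores

Let $\varphi(t,x)$ be the unit-norm feature map of the product $k_{\mathcal T}k_{\mathcal X}$ of normalized prompt and output kernels. Each round yields an *outcome* $Z$ in the unit ball of a Hilbert space.

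- **I-JRKE:** $Z=\varphi(t,x)\varphi(t,x)^\top$, with the Hilbert–Schmidt norm.
- **JKD:** $Z=\frac12(\varphi(t,x)-\varphi(t,x'))$, where a reference sample $x'\sim Q(\cdot|t)$ arrives with the feedback.

Let $m_g(t)=\mathbb E[Z\mid t,g]$. Then $\|m[\alpha]\|^2$ is the I-JRKE of the mixture in the first case, and one quarter of its JKD in the second. For $\lambda\ge0$, define

$$F(\alpha)=s[\alpha]-\lambda\|m[\alpha]\|^2 .$$

This continuous concave function has a maximizer $\alpha_\star$, since mixtures form a weakly compact convex subset of $L^2(\mathcal P;\mathbb R^G)$. Put $\mu_\star=m[\alpha_\star]$ and $D_\star=\|\mu_\star\|^2$. We evaluate the samples actually generated:

$$\mathrm{Regret}(T)=T\,F(\alpha_\star)-\sum_{i=1}^Ty_i+\lambda T\Big\|\frac1T\sum_{i=1}^TZ_i\Big\|^2 .$$

## 4 Variance-Adaptive Mixture Upper-Confidence Bound

### 4.1 The Spectral Variance of a Mixture

For I-JRKE, $\mu_\star$ is positive semidefinite with unit trace, so its eigenvalues form a probability vector $p$. Set

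$$\omega_\star^2=\omega(p)^2:=\sum_jp_j^3-\Big(\sum_jp_j^2\Big)^2 .$$

This is the variance of $p_J$ for $J\sim p$. Since $\|p\|_3\le\|p\|_2$, we have $\omega_\star\le D_\star^{3/4}=\mathrm{JRKE}_\star^{-3/4}$. For JKD, set $\omega_\star=\sqrt{D_\star}$.

Let $\nu$ be zero or the mean of a distribution of outcomes. Define an affine function $q_\nu$ with linear part $A_\nu$ as follows:

- For I-JRKE, $q_\nu(z)=\|\nu\|^4+\langle A_\nu,z\rangle$, where $A_\nu=\nu^2-2\|\nu\|^2\nu$.
- For JKD, $q_\nu(z)=\|\nu\|^2$ and $A_\nu=0$.

**Proposition 1.** *For both scores:*

*(a) every random outcome $Z$ satisfies $\operatorname{Var}\langle Z,\nu\rangle\le q_\nu(\mathbb EZ)$;*

*(b) $\|A_\nu\|\le2\|\nu\|^2$;*

*(c) $\sqrt{q_\nu(\mu_\star)}\le\omega_\star+3\|\nu-\mu_\star\|$.*

Because $q_\nu$ is affine, an estimate of the mean $m_g(t)$ also gives an upper confidence bound on a variance.

### 4.2 Online Learning via VAM-UCB

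For any anchor $\nu$,

$$F(\alpha)=s[\alpha]-2\lambda\langle m[\alpha],\nu\rangle+\lambda\|\nu\|^2-\lambda\|m[\alpha]-\nu\|^2 .\tag{2}$$

When $\nu$ and $m[\alpha]$ are near $\mu_\star$, errors in the last term are of second order. Only the scalar $\langle m_g(t),\nu\rangle$ then needs a variance-sensitive estimate.

**Algorithm 1 (VAM-UCB).** Let $B$ be the norm bound of Assumption 3 and $\kappa\ge2$ a sufficiently large absolute constant. Put $L=\log(20GT^3/\delta)$ and $\beta=B+3L$. Initialize $\hat s^0,\hat m^0,\hat r^0,\nu_{-1},\nu_0$ to zero and $\sigma^0\equiv1$.

Epoch $\ell=1,2,\ldots$ has $n_\ell=2^\ell$ rounds, except that the last is cut at the horizon. Number the rounds within each epoch from $1$.

1. Set $\theta_1=0$, $\ a_g(t)=\hat m^{\ell-1}_g(t)-\nu_{\ell-2}$, and
$$\bar v_g(t)=\operatorname{clip}_{[0,1]}\Big(q_{\nu_{\ell-1}}\big(\hat m_g^{\ell-1}(t)\big)+\|A_{\nu_{\ell-1}}\|\,\beta\sigma_g^{\ell-1}(t)\Big).$$
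2. In round $i$, let $\sigma_{i,g}$ and $\tau_{i,g}$ be the KRR deviations from this epoch's earlier calls to $g$, with noise levels $1$ and $v_j$ respectively. Define
$$b_{i,g}=\beta\sigma_{i,g}+2\lambda\beta\tau_{i,g}+\kappa\lambda\beta^2\sigma_{i,g}^2 .$$
Breaking ties by index, select
$$g_i=\arg\max_g\ \hat s_g^{\ell-1}(t_i)-2\lambda\hat r_g^{\ell-1}(t_i)-2\lambda\langle\theta_i,a_g(t_i)\rangle+\kappa b_{i,g}(t_i).$$
Set $v_i=\max\{\bar v_{g_i}(t_i),\tau_{i,g_i}(t_i)\}$ and $\theta_{i+1}=\frac1i\sum_{j\le i}a_{g_j}(t_j)$.
3. Using this epoch's data, fit $\hat s_g^\ell$ and $\hat m_g^\ell$ by KRR on labels $y_i$ and $Z_i$ with noise levels $1$. Fit $\hat r_g^\ell$ on labels $\langle Z_i,\nu_{\ell-1}\rangle$ with noise levels $v_i$. Project all predictions onto their unit balls.
4. Let $\sigma^\ell,\tau^\ell,b^\ell$ be the final deviations and bonus, and set $\nu_\ell=\frac1{n_\ell}\sum_iZ_i$.

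Every step can be computed from kernel evaluations in polynomial time. Below, $\widetilde O$ hides polynomial factors in $B$ and $L$, and no dependence on $\lambda$ or the outcome dimension.

**Theorem 1 (Regret of VAM-UCB).** *Suppose Assumptions 1–3 of Appendix A hold: normalized kernels, sub-Gaussian fidelity noise, and RKHS regularity of $s_g$ and $m_g$. With probability at least $1-\delta$, simultaneously for all $\rho\in(0,1]$,*

$$\mathrm{Regret}(T)\le\widetilde O\Big(\sqrt{GT\Gamma}+\lambda(\omega_\star+\sqrt\rho)\sqrt{GT\,\Gamma(\rho)}+\lambda\big(D_\star G\,\Gamma(\rho)\big)^{2/3}T^{1/3}+\lambda G\,\Gamma(\rho)\Big).$$

In the nontrivial range $G\Gamma\le T$, the choice $\rho=1$ gives $\widetilde O((1+\lambda)\sqrt{GT\Gamma})$. This is the rate of (1), now against the best mixture.

If $k$ has rank $d$, the choice $\rho=1/T$ gives

$$\mathrm{Regret}(T)\le\widetilde O\Big((1+\lambda\omega_\star)\sqrt{GdT}+\lambda(D_\star Gd)^{2/3}T^{1/3}+\lambda Gd\Big).\tag{3}$$

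The same holds with $d=\operatorname{polylog}T$ for a Gaussian kernel on a bounded set of fixed dimension. Indeed, $\Gamma(1/T)-1$ is at most the maximum information gain of $T^2$ points, which is polylogarithmic (Srinivas et al., 2010).

In particular, a flat optimal spectrum reduces the diversity cost from order $\sqrt T$ to at most $T^{1/3}$. For JKD with $D_\star=0$, that cost is polylogarithmic in $T$.

The leading term of (3) is optimal up to logarithms.

**Theorem 2 (Lower bound).** *Let $G\ge2$, $d\ge1$ and $\lambda>0$. For I-JRKE, fix a finite probability vector $p$ with $\omega:=\omega(p)>0$. For JKD, fix $\omega\in(0,\frac14]$. Suppose $T\ge Gd\max\{d,\omega^{-2}\}$. For every algorithm there is an instance satisfying Assumptions 1–3, with $k$ of rank $d$, $B=2$ and $\omega_\star=\omega$, on which*

$$\mathbb E\,\mathrm{Regret}(T)\ge\tfrac1{24}(1+\lambda\omega_\star)\sqrt{GdT}.$$

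*For I-JRKE, the optimal spectrum of this instance is exactly $p$.*

### 4.3 The Separate-Model Regret

We return to the criterion behind (1). For I-JRKE, Proposition 1 of Jafari & Farnia (2026) gives the population target

$$D_g(t)=\langle m_g(t),\mu_g\rangle,\qquad\mu_g=\mathbb E_{t'\sim\mathcal P}\,m_g(t').$$

With $J_g=s_g-\lambda D_g$, their regret is

$$\mathrm{Regret}^{\rm sep}(T)=\sum_{i=1}^T\Big(\max_gJ_g(t_i)-J_{g_i}(t_i)\Big).$$

**Theorem 3.** *Let $G\ge2$, $0<\lambda\le1$ and $\lambda T\ge G$.*

*(a) For every algorithm there is an instance with two prompts, satisfying Assumptions 1–3 with $k=k_{\mathcal T}$ and $B=3$, on which*
$$\mathbb E\,\mathrm{Regret}^{\rm sep}(T)\ge\tfrac1{128}\,G^{1/3}(\lambda T)^{2/3}.$$

*(b) Under Assumptions 1–3, some algorithm achieves, with probability at least $1-\delta$,*
$$\mathrm{Regret}^{\rm sep}(T)\le\widetilde O\big(\sqrt{GT\Gamma}+G^{1/3}(\lambda T)^{2/3}\big).$$

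*(c) If Assumption 3 is replaced by the original condition $\|s_g\|_k,\|D_g\|_k\le B$, then (b) holds with $\Gamma\sqrt{GT}$ in place of $\sqrt{GT\Gamma}$.*

The instances in (a) have $\Gamma=O(\log T)$, so no algorithm satisfies (1) for these targets. The reason is that $D_g(t)$ depends on the behavior of $g$ at other prompts, where calling it may be costly.

The proof of (1) treats an average over a frozen archive as conditionally unbiased for $D_g$ (their Lemma 1). Conditioned on the archive, that label involves the archive's empirical embedding in place of $\mu_g$. If unbiased labels are instead supplied by an oracle, the problem is a scalar bandit. Theorem 1, applied with trade-off zero to the combined label, then recovers the rate of (1).

## 5 Conclusion

Routing for the joint diversity of the generated samples admits $\sqrt T$ regret, whereas routing by separate per-model diversity scores does not. For finite-rank kernels, we identified the coefficient of the leading diversity term up to logarithms. We have not shown that the lower-order terms of (3), or the dependence on $\rho$ for rougher kernels, are optimal. The constants are not tuned, and we report no experiments.

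## Appendix A Regret Analysis of VAM-UCB

### A.1 Assumptions

**Assumption 1 (Normalized kernels).** The kernels $k,k_{\mathcal T},k_{\mathcal X}$ are positive semidefinite, equal $1$ on the diagonal, and have measurable feature maps into separable Hilbert spaces. One may take $k=k_{\mathcal T}$.

**Assumption 2 (Fidelity noise).** We have $|s_g|\le1$, and $y-s_g(t)$ is $1$-sub-Gaussian given $(t,g)$.

**Assumption 3 (RKHS regularity).** We have $\|s_g\|_k\le B$, and $m_g(t)=U_g\phi(t)$ for a linear map $U_g$ of operator norm at most $B$.

Assumption 3 is a conditional mean embedding condition. It holds for some $B$ whenever the prompt set is finite and $k$ is strictly positive definite. It implies the original condition $\|D_g\|_k\le B$, which constrains $m_g$ only in the direction $\mu_g$.

*The original condition is too weak for the mixture benchmark.* Take $k=k_{\mathcal T}\equiv1$, zero fidelity, and $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$ on $\{0,1,2\}$. Split $2N$ equally likely prompts into two hidden, uniformly random halves. Models 1 and 2 output $(1,0)$ respectively on the first half, and $(0,2)$ on the second. Then $D_g\equiv\frac12$, and some mixture produces uniform outputs, with I-JRKE $\frac13$. As $N\to\infty$ with $T$ fixed, any learner produces $0$ with probability tending to $\frac12$ in each round. By Jensen's inequality, its expected I-JRKE is at least $\frac38-o(1)$. Its expected regret is therefore at least $\lambda T(\frac1{24}-o(1))$.

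### A.2 Proof of Proposition 1

For JKD, all three claims follow from $\|Z\|\le1$ and the triangle inequality.

For I-JRKE, let $M_\nu=\nu-\|\nu\|^2I$, so that $q_\nu(z)=\operatorname{tr}(zM_\nu^2)$ for unit-trace $z$. Since $\|\varphi\|=1$,

$$\big(\langle Z,\nu\rangle-\|\nu\|^2\big)^2=\langle\varphi,M_\nu\varphi\rangle^2\le\langle\varphi,M_\nu^2\varphi\rangle=q_\nu(Z).$$

Taking expectations proves (a).

The eigenvalues of $\nu$ lie in $[0,\|\nu\|]$ and $\|\nu\|\le1$. Hence $\|\nu-2\|\nu\|^2I\|_{\rm op}\le2\|\nu\|$, which proves (b).

Finally, $\sqrt{q_\nu(\mu_\star)}=\|M_\nu\mu_\star^{1/2}\|$, and this equals $\omega_\star$ at $\nu=\mu_\star$. Claim (c) follows from $\|\mu_\star^{1/2}\|=1$ and $\|M_\nu-M_{\mu_\star}\|_{\rm op}\le3\|\nu-\mu_\star\|$. ∎

### A.3 Notation and Concentration Tools

The symbol $\lesssim$ hides absolute constants that do not depend on $\kappa$.

Let $R(\alpha)=F(\alpha_\star)-F(\alpha)$, a convex function. Expanding the quadratic at $\alpha_\star$ and using first-order optimality gives

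$$\lambda\|m[\alpha]-\mu_\star\|^2\le R(\alpha).\tag{4}$$

Within epoch $\ell$, write $n=n_\ell$. Let $\pi_i$ be the selection rule of round $i$, viewed as a deterministic mixture over all prompts. It is determined before $t_i$ arrives. Put $\bar\pi_\ell=\frac1n\sum_i\pi_i$, and define

$$N_\rho=\beta^2\big(G\Gamma(\rho)+L\big).$$

We use the following standard facts.

- **(C1)** (Pinelis, 1994, Theorem 3.5.) A sum of Hilbert-valued martingale differences with norms bounded by constants $c_i$ has squared norm at most $2L\sum c_i^2$, except with probability $2e^{-L}$.
- **(C2)** For adapted $X_i\in[0,1]$, each of the bounds $\sum\mathbb E_{i-1}X_i\le2\sum X_i+2L$ and $\sum X_i\le2\sum\mathbb E_{i-1}X_i+L$ fails with probability at most $e^{-L}$.
- **(C3)** Let $X_i$ be real martingale differences and fix $\gamma>0$. If $X_i$ lies in a predictable interval of length $c_i$, then $\sum X_i\le\frac\gamma8\sum c_i^2+L/\gamma$. If $|X_i|\le2$ and $\gamma\le\frac12$, then $\sum X_i\le\gamma\sum\mathbb E_{i-1}X_i^2+L/\gamma$. Each bound fails with probability at most $e^{-L}$.

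### A.4 Regret Bounds

**Lemma 1 (Confidence bounds).** *Let $\mathcal B_\ell$ be the set of prompts $t$ at which, for some $g$, one of the following fails:*

$$|\hat s_g^\ell-s_g|\le\beta\sigma_g^\ell,\qquad\|\hat m_g^\ell-m_g\|\le\beta\sigma_g^\ell,\qquad|\hat r_g^\ell-\langle m_g,\nu_{\ell-1}\rangle|\le\beta\tau_g^\ell .$$

*Then $\mathcal P(\mathcal B_\ell)\le1/T$, except with probability $8GT^2e^{-L}$.*

*Proof.* Condition on all earlier epochs and on the prompts of epoch $\ell$. Step 2 does not read the current outputs. Hence all $g_i$ and $v_i$ are now fixed, and the pairs $(y_i,Z_i)$ are independent. Fix $(t,g)$. Projection only reduces errors, so we may ignore it.

For a KRR with deviation $\tau$, the definitions and $V\succeq I$ give

$$\Big\|\phi(t)-\sum_jw_j\phi(t_j)\Big\|=\|V^{-1}\phi(t)\|\le\tau(t),\qquad\sum_jv_jw_j^2\le\tau(t)^2,\qquad|w_j|\le\frac{\tau(t)\tau(t_j)}{v_j}.$$

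By Assumption 3, each of the three biases is at most $B$ times the corresponding deviation. Sub-Gaussianity and (C1) bound the noise in $\hat s_g^\ell(t)$ and $\hat m_g^\ell(t)$ by $\sqrt{8L}\,\sigma_g^\ell(t)\le3L\sigma_g^\ell(t)$. Thus each of the first two bounds fails with probability at most $2e^{-L}$.

Suppose the bound on $\hat m^{\ell-1}$ holds at every prompt of epoch $\ell$. This event is determined by the conditioning. These prompts are independent of $\hat m^{\ell-1}$, so by the preceding paragraph the event fails with probability at most $2GTe^{-L}$. For $\ell=1$ it always holds.

On this event, Proposition 1(a) gives $\operatorname{Var}\langle Z_j,\nu_{\ell-1}\rangle\le\bar v_{g_j}(t_j)\le v_j$. Deviations decrease as data are added, so $\tau_g^\ell(t_j)\le v_j$ when $g_j=g$, and hence $|w_j|\le\tau_g^\ell(t)$. Bernstein's inequality bounds the noise in $\hat r_g^\ell(t)$ by

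$$\big(\sqrt{2L}+4L/3\big)\tau_g^\ell(t)\le3L\tau_g^\ell(t),$$

except with probability $2e^{-L}$.

By Fubini's theorem, $\mathbb E\,\mathcal P(\mathcal B_\ell)\le(6G+2GT)e^{-L}\le8GTe^{-L}$. Apply Markov's inequality. ∎

In an epoch $\ell\ge3$, put $u_g=\hat s_g^{\ell-1}-2\lambda\hat r_g^{\ell-1}+\lambda\|\nu_{\ell-2}\|^2$, and define

$$\widehat F(\alpha)=u[\alpha]-\lambda\|a[\alpha]\|^2 .$$

**Lemma 2 (Error of the surrogate).** *If $\mathcal P(\mathcal B_{\ell-1})\le1/T$, then every mixture satisfies*

$$|\widehat F(\alpha)-F(\alpha)|+\frac\lambda\kappa\|a[\alpha]\|^2\lesssim b^{\ell-1}[\alpha]+\frac{R(\alpha)+\lambda\|\nu_{\ell-2}-\mu_\star\|^2}\kappa+\frac{1+\kappa\lambda}T .$$

*Proof.* Compare with (2) at $\nu=\nu_{\ell-2}$. Every prediction error is at most $2$, so the linear parts differ by at most

$$(\beta\sigma^{\ell-1}+2\lambda\beta\tau^{\ell-1})[\alpha]+(2+4\lambda)/T.$$

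Let $x=\|m[\alpha]-\nu\|$ and $e=\|\hat m^{\ell-1}[\alpha]-m[\alpha]\|$. Then

$$\big|\|a[\alpha]\|^2-x^2\big|\le2xe+e^2\le x^2/\kappa+2\kappa e^2,\qquad\|a[\alpha]\|^2\le2x^2+2e^2 .$$

Jensen's inequality gives $e^2\le\beta^2(\sigma^{\ell-1})^2[\alpha]+4/T$. By (4), $\lambda x^2\le2R(\alpha)+2\lambda\|\nu-\mu_\star\|^2$. The claim follows from the definition of $b^{\ell-1}$. ∎

**Lemma 3 (Optimization and coverage).** *Let $W_\ell=\sum_ib_i[\pi_i]$. Except with probability $3e^{-L}$, all mixtures simultaneously satisfy*

$$\widehat F(\alpha)+\kappa b^\ell[\alpha]\le\widehat F(\bar\pi_\ell)+\frac{2\lambda}\kappa\big(\|a[\alpha]\|^2+\|a[\bar\pi_\ell]\|^2\big)+\frac{\kappa(W_\ell+14\lambda L)}n .$$

*Proof.* The rule $\pi_i$ maximizes its index at every prompt, and $b_i\ge b^\ell$. Hence, for all $\alpha$,

$$u[\alpha]-2\lambda\langle\theta_i,a[\alpha]\rangle+\kappa b^\ell[\alpha]\le u[\pi_i]-2\lambda\langle\theta_i,a[\pi_i]\rangle+\kappa b_i[\pi_i].\tag{5}$$

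Write $a_i=a_{g_i}(t_i)$. The running average satisfies

$$i\|\theta_{i+1}\|^2-(i-1)\|\theta_i\|^2=2\langle\theta_i,a_i\rangle-\|\theta_i\|^2+\|a_i-\theta_i\|^2/i .$$

Since $\|a_i-\theta_i\|\le2$ and $1+\log n\le L$, summing yields

$$\sum_i2\langle\theta_i,a_i\rangle\ge\sum_i\|\theta_i\|^2+n\|\theta_{n+1}\|^2-4L .$$

The conditional mean of $a_i$ is $a[\pi_i]$. Apply (C3) with $c_i=4\|\theta_i\|$ and $\gamma=1/(2\kappa)$, and then (C1):

$$\sum_i2\langle\theta_i,a_i-a[\pi_i]\rangle\le\frac1\kappa\sum_i\|\theta_i\|^2+2\kappa L,\qquad\|\theta_{n+1}-a[\bar\pi_\ell]\|^2\le\frac{8L}n .$$

Neither event involves $\alpha$. The second implies $n\|\theta_{n+1}\|^2\ge(1-\frac1\kappa)n\|a[\bar\pi_\ell]\|^2-8\kappa L$. Therefore

$$\sum_i2\langle\theta_i,a[\pi_i]\rangle\ge\Big(1-\frac1\kappa\Big)\Big(\sum_i\|\theta_i\|^2+n\|a[\bar\pi_\ell]\|^2\Big)-14\kappa L .$$

For $\kappa\ge2$, we also have

$$2\langle\theta_i,a[\alpha]\rangle\le\Big(1-\frac1\kappa\Big)\|\theta_i\|^2+\Big(1+\frac2\kappa\Big)\|a[\alpha]\|^2.$$

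Sum (5) over $i$ and insert the last two inequalities. The terms in $\|\theta_i\|^2$ cancel, and the claim follows. ∎

**Lemma 4 (Sum of bonuses).** *Except with probability $3e^{-L}$, for all $\rho\in(0,1]$,*

$$W_\ell\lesssim\sqrt{nN_1}+\lambda\sqrt{nN_\rho\big(\bar v[\bar\pi_\ell]+\rho\big)}+\kappa\lambda N_\rho .$$

*Proof.* Let $\tilde\sigma_i,\tilde\tau_i,\tilde v_i$ be the values of $\sigma_i,\tau_i,\bar v$ at $(t_i,g_i)$.

For each model, the terms $\log(1+\tilde\sigma_i^2)$ telescope to a log-determinant that is at most $2\Gamma$. Since $\min\{1,x\}\le2\log(1+x)$, we get $\sum_i\tilde\sigma_i^2\le4G\Gamma$. By (C2) and Cauchy–Schwarz,

$$\beta^2\sum_i\sigma_i^2[\pi_i]\lesssim N_1,\qquad\beta\sum_i\sigma_i[\pi_i]\lesssim\sqrt{nN_1}.$$

Let $\tau_i'\ge\tilde\tau_i$ be the deviation obtained by replacing every $v_j$ with $v_j+\rho$. Since $\tilde\tau_i^2/v_i\le\tilde\tau_i\le1$, the same telescoping gives

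$$\sum_i\frac{\tilde\tau_i^2}{v_i+\rho}\le2\sum_i\log\Big(1+\frac{\tau_i'^2}{v_i+\rho}\Big)\le4G\Gamma(\rho).$$

Put $S=\sum_i\tilde\tau_i$. Cauchy–Schwarz and $v_i\le\tilde v_i+\tilde\tau_i$ give

$$S^2\le4G\Gamma(\rho)\Big(\sum_i\tilde v_i+S+n\rho\Big).$$

By (C2), $\sum_i\tilde v_i\le2n\bar v[\bar\pi_\ell]+L$ and $\sum_i\tau_i[\pi_i]\le2S+2L$. Solving the quadratic inequality for $S$ yields

$$\beta\sum_i\tau_i[\pi_i]\lesssim\sqrt{nN_\rho(\bar v[\bar\pi_\ell]+\rho)}+N_\rho .$$

Add the three parts of the bonus, using $N_1\le N_\rho$. ∎

**Theorem 1 (Explicit form).** *With probability at least $1-\delta$, for all $\rho\in(0,1]$, we have $\mathrm{Regret}(T)\lesssim\kappa^3\Psi\log(2T)$, where*

$$\Psi=\sqrt{TN_1}+\lambda(\omega_\star+\sqrt\rho)\sqrt{TN_\rho}+\lambda(D_\star N_\rho)^{2/3}T^{1/3}+\lambda N_\rho .$$

*Proof.* Work on the events of Lemmas 1, 3 and 4, and on the events

$$\|\nu_\ell-m[\bar\pi_\ell]\|^2\le8L/n_\ell,$$

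which follow from (C1). Over at most $T$ epochs, their total failure probability is at most $(8GT^3+8T)e^{-L}$. We take $\lambda>0$. For $\lambda=0$, omit Step 2 and every term multiplied by $\lambda$.

**Step 1: a recursion.** Write $R_\ell=R(\bar\pi_\ell)$ and define

$$E_\ell=R_\ell+\lambda\|\nu_\ell-\mu_\star\|^2+\sup_\alpha\big\{\kappa b^\ell[\alpha]-2R(\alpha)\big\}.$$

All three terms are finite and nonnegative; for the last, take $\alpha=\alpha_\star$. By definition,

$$\kappa b^{\ell-1}[\alpha]\le2R(\alpha)+E_{\ell-1}\quad\text{for every }\alpha.\tag{6}$$

Let $\ell\ge3$. In Lemma 3, apply Lemma 2 and (6) to both $\alpha$ and $\bar\pi_\ell$. This gives

$$R_\ell+\kappa b^\ell[\alpha]-R(\alpha)\lesssim\frac{R(\alpha)+E_\ell+E_{\ell-1}+E_{\ell-2}}\kappa+\frac{\kappa(W_\ell+1+\lambda L)}n .$$

For large $\kappa$, the coefficient of $R(\alpha)$ on the right is at most $1$. Move that term to the left and take the supremum over $\alpha$. By (4), we also have $\lambda\|\nu_\ell-\mu_\star\|^2\le2R_\ell+16\lambda L/n$. Hence

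$$E_\ell\lesssim\frac{E_\ell+E_{\ell-1}+E_{\ell-2}}\kappa+\frac{\kappa(W_\ell+1+\lambda L)}n .\tag{7}$$

**Step 2: the variance of the played mixture.** Define $\zeta\ge0$ by $\lambda\zeta^2=E_\ell+E_{\ell-1}$, and put $\nu=\nu_{\ell-1}$. Both $\|\nu-\mu_\star\|$ and $\|m[\bar\pi_\ell]-\mu_\star\|$ are at most $\zeta$.

Jensen's inequality and (6) give $\kappa^2\lambda(\beta\sigma^{\ell-1}[\bar\pi_\ell])^2\le2\lambda\zeta^2$, so $\beta\sigma^{\ell-1}[\bar\pi_\ell]\le\zeta$. Proposition 1(b) and $\|\nu-\mu_\star\|\le2$ give $\|A_\nu\|\le4D_\star+8\zeta$.

Outside $\mathcal B_{\ell-1}$, we have $\bar v_g\le q_\nu(m_g)+2\|A_\nu\|\beta\sigma_g^{\ell-1}$, and the right side is nonnegative everywhere. Since $q_\nu$ is affine, Proposition 1(c) yields

$$\bar v[\bar\pi_\ell]\le q_\nu(\mu_\star)+3\|A_\nu\|\zeta+\frac1T\lesssim\omega_\star^2+\zeta^2+D_\star\zeta+\frac1T .$$

Let $\varepsilon=\sqrt{N_\rho/n}\ge T^{-1/2}$. Young's inequality gives

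$$\kappa\varepsilon\zeta\le\frac{\zeta^2}\kappa+\kappa^3\varepsilon^2,\qquad\kappa\varepsilon\sqrt{D_\star\zeta}\le\frac{\zeta^2}\kappa+\kappa^{5/3}(D_\star\varepsilon^2)^{2/3}.$$

Substituting into Lemma 4 and using $n\le T$, we obtain

$$\kappa W_\ell\lesssim\frac{n(E_\ell+E_{\ell-1})}\kappa+\kappa^3\Psi .\tag{8}$$

**Step 3: solving the recursion.** Put $X_\ell=n_\ell E_\ell$. We have $n_\ell\le2n_{\ell-1}\le4n_{\ell-2}$ and $1+\lambda L\le\Psi$. Thus (7) and (8) give an absolute constant $C$ with

$$X_\ell\le\frac C\kappa(X_\ell+2X_{\ell-1}+4X_{\ell-2})+C\kappa^3\Psi\qquad(\ell\ge3).$$

For $\ell\le2$, boundedness gives $X_\ell\lesssim\kappa^2(\beta+\lambda\beta^2)\le\kappa^2\Psi$. Choosing $\kappa\ge14C$ yields $\max_\ell X_\ell\lesssim\kappa^3\Psi$.

Let $\bar\pi$ be the average of all $T$ selection rules. By convexity,

$$TR(\bar\pi)\le\sum_\ell X_\ell\lesssim\kappa^3\Psi\log(2T).\tag{9}$$

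**Step 4: the generated samples.** Index the rounds globally. Let $e=\frac1T\sum_iZ_i-m[\bar\pi]$ and $\xi=\|m[\bar\pi]-\mu_\star\|$. Expanding the square in the regret gives

$$\mathrm{Regret}(T)\le TR(\bar\pi)+\sum_i(s[\pi_i]-y_i)+\lambda T\big(2\langle\mu_\star,e\rangle+\xi^2+2\|e\|^2\big).$$

Except with probability $3e^{-L}$, sub-Gaussianity bounds the sum by $2\sqrt{TL}$, and (C1) gives $T\|e\|^2\le8L$.

The martingale $T\langle\mu_\star,e\rangle$ has predictable variance at most $T$. By Proposition 1, this variance is also at most

$$Tq_{\mu_\star}(m[\bar\pi])\le T(\omega_\star^2+2D_\star\xi).$$

Apply (C3) for each $\gamma\in\{1/2,1/3,\dots,1/(T+1)\}$ and choose the best value. Except with probability $Te^{-L}$,

$$T\langle\mu_\star,e\rangle\lesssim\sqrt{TL(\omega_\star^2+D_\star\xi)}+L\lesssim\omega_\star\sqrt{TL}+T\xi^2+(D_\star L)^{2/3}T^{1/3}+L .$$

By (4), $\lambda\xi^2\le R(\bar\pi)$. Hence $\mathrm{Regret}(T)\lesssim TR(\bar\pi)+\Psi$, and (9) gives the bound. The total failure probability is at most $20GT^3e^{-L}=\delta$. ∎

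## Appendix B Lower Bounds and the Separate-Model Regret

### B.1 Proof of Theorem 2

We combine the hidden-arm construction of Auer et al. (2002) with a tilt of the output distribution.

**Instances.** Take $d$ equally likely prompts and $k_{\mathcal T}\equiv1$. Let $\phi(t)=(e_0+e_t)/\sqrt2$ for orthonormal $e_0,\dots,e_d$. Choose a base output law $p$ as follows.

- For I-JRKE, use the given $p$ and $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$.
- For JKD, use outputs $\pm1$, $k_{\mathcal X}(x,x')=xx'$, uniform $Q$, and $p$ with mean $2\omega$.

Put $\mu=\mathbb E_pZ$, $f(x)=\langle\mathbb E[Z|x],\mu\rangle$ and $\varsigma^2=\operatorname{Var}_pf$. In the first case, $\mu=\operatorname{diag}(p)$ and $\varsigma=\omega$. In the second, $\mu=\omega$ and $\varsigma=\frac\omega2\sqrt{1-4\omega^2}\ge\omega/3$.

Let $\epsilon=\frac14\sqrt{Gd/T}\le\omega/4$, and define

$$h=(f-\mathbb E_pf)/\varsigma,\qquad p'(x)=p(x)\big(1+\epsilon h(x)\big).$$

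We have $|h|\le1/\omega$ in the first case and $|h|\le\sqrt3$ in the second, so $p'$ is a probability law. Its mean outcome $\mu'$ satisfies

$$\langle\mu,\mu'-\mu\rangle=\epsilon\varsigma,\qquad\|\mu'-\mu\|\le\epsilon .$$

Moreover, $\mathrm{KL}(p'\|p)\le\chi^2(p'\|p)=\epsilon^2$.

Independently at each prompt, choose one *good* model uniformly at random. It outputs $x\sim p$ with an independent label $y\sim\mathcal N(\epsilon,1)$. The other, *bad*, models use $p'$ and $\mathcal N(0,1)$.

To check Assumption 3, set $U_ge_0=\sqrt2\mu'$ and $U_ge_t=\sqrt2(\mu-\mu')\mathbf 1\{g\text{ is good at }t\}$. Then $\|U_g\|_{\rm op}^2\le2+2d\epsilon^2\le4$. The same construction handles $s_g$.

**Regret.** The tangent inequality $\|z\|^2\ge\|\mu\|^2+2\langle\mu,z-\mu\rangle$ shows that always calling the good model is optimal, so $\mu_\star=\mu$. It also gives

$$\mathbb E\,\mathrm{Regret}(T)\ge\epsilon(1+2\lambda\varsigma)\,\mathbb E[\text{number of bad calls}].$$

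Fix a prompt $t$ and the good models at the other prompts. Let $\mathbb P_g$ be the law of the interaction when $g$ is good at $t$, and $\mathbb P_0$ the law when no model is. Let $M_g$ count calls to $g$ at $t$. Then

$$\sum_g\mathbb E_0M_g=T/d,\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\tfrac32\epsilon^2\,\mathbb E_0M_g .$$

Given the past, the probability that a round has prompt $t$ and selects $g$ lies in $[0,1/d]$. Pinsker's and Jensen's inequalities therefore give

$$\frac1G\sum_g\mathbb E_gM_g\le\frac Td\Big(\frac1G+\sqrt{\frac{3\epsilon^2T}{4Gd}}\Big)\le\frac{3T}{4d}.$$

Averaged over instances, at least $T/4$ calls are bad. Some instance thus has expected regret at least

$$\tfrac1{16}(1+2\lambda\varsigma)\sqrt{GdT}\ge\tfrac1{24}(1+\lambda\omega)\sqrt{GdT}.\qquad∎$$

### B.2 Proof of Theorem 3

**Proof of (a).** We use the costly-observation argument of partial monitoring (Cesa-Bianchi et al., 2006).

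Take equally likely prompts $\mathsf a,\mathsf b$ with $k(\mathsf a,\mathsf b)=k_{\mathcal T}(\mathsf a,\mathsf b)=2^{-1/2}$. The Gram matrix has least eigenvalue $1-2^{-1/2}$. Hence Assumption 3 holds for any models with $B=3\ge(2/(1-2^{-1/2}))^{1/2}$.

Use $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$ on $\{0,1,0',1'\}$. Model 1 uses the primed symbols, and the other models use the unprimed ones. At $\mathsf a$, each model outputs its symbol $1$. At $\mathsf b$, model $g$ outputs its symbol $1$ with probability $\eta_g$, and its symbol $0$ otherwise. Fidelity is $1$ for a primed symbol at $\mathsf b$, and $0$ otherwise. Direct calculation gives

$$D_g(\mathsf a)=\frac12+\frac{\eta_g}4,\qquad D_g(\mathsf b)=\frac14+\frac{\eta_g}4+\Big(\eta_g-\frac12\Big)^2 .$$

Let $\epsilon=\frac14(G/(\lambda T))^{1/3}\le\frac14$. Instance $0$ has $\eta_1=\frac12$ and $\eta_g=\frac12+\epsilon$ for $g\ge2$. Instance $j\ge2$ differs only in that $\eta_j=\frac12-\epsilon$.

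Let $M$ be the expected number of calls to models $g\ge2$ at $\mathsf b$ in instance $0$. Each such call costs at least $\frac12$. If $M>(G-1)/(128\epsilon^2)$, the expected regret in instance $0$ is at least $G^{1/3}(\lambda T)^{2/3}/32$.

Otherwise, some $j\ge2$ is called at $\mathsf b$ at most $1/(128\epsilon^2)$ times in expectation. Only these calls distinguish instances $0$ and $j$. Each contributes KL divergence $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. By Pinsker's inequality, the total variation distance is at most $\frac14$. So in every round,

$$\mathbb P_0(t_i=\mathsf a,\ g_i\ne1)+\mathbb P_j(t_i=\mathsf a,\ g_i=1)\ge\tfrac14 .$$

Each event costs $\lambda\epsilon/4$ in its instance. One of the two expected regrets is therefore at least $\lambda\epsilon T/32=G^{1/3}(\lambda T)^{2/3}/128$.

**Proof of (b).** First call each model $n=\lceil(\lambda T/G)^{2/3}\rceil$ times, regardless of the prompts, stopping if the horizon is reached. This costs at most $3Gn$. By (C1), with high probability the empirical mean outcomes satisfy $\|\hat\mu_g-\mu_g\|\le\epsilon:=\sqrt{8L/n}$ for all $g$. Note that

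$$Gn+\lambda\epsilon T=\widetilde O\big(G^{1/3}(\lambda T)^{2/3}\big).\tag{10}$$

Now run Algorithm 1 with trade-off zero on the labels $\frac12(y-\lambda\langle Z,\hat\mu_g\rangle)$. Given the initial phase, these labels satisfy Assumptions 2 and 3. Twice their mean is uniformly within $\lambda\epsilon$ of $J_g$.

At trade-off zero, the regret of Theorem 1 differs from the sum of per-prompt gaps by a martingale that is $O(\sqrt{TL})$ with high probability. The remaining rounds thus cost $\widetilde O(\sqrt{GT\Gamma})+2\lambda\epsilon T$. Apply (10), and rescale $\delta$ by a constant.

**Proof of (c).** Use the same initial phase. Afterwards, maintain unprojected KRR estimates $\hat s_g,\hat m_g$ with noise levels $1$ and deviations $\sigma_g$, updated in every round.

We use the self-normalized bound of Abbasi-Yadkori (2012, Chapter 3). For a target of RKHS norm at most $B'$ and conditionally $c$-sub-Gaussian noise, it states the following, except with probability $e^{-L}$. At all times and prompts, the KRR error is at most

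$$\Big(B'+c\sqrt{\log\det(I+K_g)+2L}\Big)\sigma_g(t),$$

where $K_g$ is the Gram matrix of the current data.

Apply this to the labels $y-\lambda\langle Z,\mu_g\rangle$, whose mean is $J_g$, with $B'=2B$ and $c=2$. Call the resulting multiplier $\beta'_g=\widetilde O(\sqrt\Gamma)$. The learner cannot form these labels, but linearity of KRR and Cauchy–Schwarz give a computable interval:

$$\big|\hat s_g(t)-\lambda\langle\hat m_g(t),\hat\mu_g\rangle-J_g(t)\big|\le\beta'_g\sigma_g(t)+\lambda\epsilon\|\hat m_g(t)\| .$$

Select the model with the largest upper endpoint. Each round then costs at most twice the right side for the selected model. The first terms sum to $\widetilde O(\Gamma\sqrt{GT})$, by the telescoping argument of Lemma 4.

It remains to sum the norms of the predictions. For one model, let $\hat m_j$ and $\sigma_j$ be the prediction and deviation at the prompt of its $j$-th call, computed just before that call. The Cholesky factorization of $I+K_g$ gives the identity (Zhdanov & Kalnishkan, 2013, applied coordinatewise)

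$$\sum_j\frac{\|Z_j-\hat m_j\|^2}{1+\sigma_j^2}=\sum_{j,l}\big[(I+K_g)^{-1}\big]_{jl}\langle Z_j,Z_l\rangle .$$

The right side is at most $\sum_j\|Z_j\|^2$. Sum over models and use $\sigma_j\le1$ and Cauchy–Schwarz to obtain

$$\sum_i\|\hat m_{g_i}(t_i)\|\le(1+\sqrt2)T .$$

The second terms therefore contribute $O(\lambda\epsilon T)$, and (10) completes the proof. ∎
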